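# How Proportionality Guarantees Combine in Mixed Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed voting rule for participatory budgeting runs several rules in sequence, each on a share of the budget. The mixture inherits the proportionality guarantee of its best component. We ask whether the components can reinforce each other. For cost satisfaction, we show that an outcome satisfying EJR+ up to any project for a budget share $x$ can be extended, by spending a further share $y$, to one satisfying EJR+ up to any two projects for the share
$$x\oplus y=\frac{x}{1-e^{-x/y}}.$$
No larger share can be guaranteed, even with unit costs, any fixed number of projects as slack, and the Method of Equal Shares (MES) as the first rule. With unit costs, the optimum is attained by running Proportional Approval Voting (PAV) on the remaining projects, without compensating anyone for earlier selections. In contrast, a second round of MES guarantees at most $\max\{x,y\}$ under each of the four known pre-allocation methods. For unit costs, we also determine the exact guarantee of every mixture of MES and PAV whose stages ignore satisfaction from earlier stages. Finally, we extend our positive result to the core with additive utilities, with an additive slack.

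## 1 Introduction

In Participatory Budgeting (PB), residents vote on which public projects to fund. The money need not be allocated all at once. A city may divide it between two voting rules, or more money may arrive after the first winners have been announced. Baychkov, Brill and Utke [2026] model such situations by *mixed voting rules*, in which each rule adds projects to those selected before it. They call an outcome *$\alpha$-budget proportional* if it gives every cohesive group what the group could claim if the budget were scaled by $\alpha$.

In their analysis, the pre-selected projects are arbitrary or chosen greedily. They show that a rule spending a share $y$ cannot promise more than $y$ in advance against arbitrary pre-selections. Their *Value-Based* method can certify more, but its guarantee is known only after the pre-selected projects have been inspected.

Often, however, the earlier rule comes with a promise of its own. Suppose that MES has spent half of the budget, so that the outcome is $\frac12$-budget proportional. How much proportionality can the other half buy? Keeping the better of the two guarantees gives $\frac12$, and one might hope that they add up to $1$. With one additional project of slack, the answer is $0.7909\ldots$

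**Our Contribution.** For cost satisfaction and EJR+, we show that a guarantee $x$ and a further budget share $y$ combine to $x\oplus y$, at the price of one more project in the "up to" clause. This share is optimal, and MES is a worst-case first rule (Section 3). We then consider unit costs (Section 4). There, PAV is an optimal second rule, although it never looks at who benefited from the first. We give a formula for the guarantee of any sequence of uncompensated MES and PAV stages. We also show that none of the four pre-allocation methods of Baychkov et al. lifts two rounds of MES above $\max\{x,y\}$ in the worst case. Section 5 extends the positive result to additive utilities and the core. The longer proofs are in Appendix A.

**Related Work.** The closest work is that of Baychkov et al. [2026], whose framework and parameterized axioms we use. EJR is due to Aziz et al. [2017], and MES for PB to Peters et al. [2021]. EJR+ is due to Brill and Peters [2023], whose Greedy Justified Candidate Rule is the template for our algorithm. Applying EJR to the least satisfied members of a group, as we do in Lemma 1, is the standard way to bound average satisfaction [Sánchez-Fernández et al., 2017].

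Committee monotonicity [Lackner and Skowron, 2023] also concerns nested outcomes, but there one rule chooses all of them, while our first outcome is given. Approximate EJR has been studied for online elections [Do et al., 2022] and for reconfiguration [Dong et al., 2025]. Section 5 builds on the recent core existence results of Becker et al. [2026] and Skowron [2026].

## 2 Preliminaries

An instance consists of a budget $B$, a set $P$ of projects with costs $c(p)>0$, and a set $N$ of $n$ voters with approval sets $A_i\subseteq P$. We write $N_p$ for the supporters of $p$ and put $b=B/n$. A *group* is a nonempty set of voters. Until Section 5, the satisfaction of voter $i$ with $W\subseteq P$ is $u_i(W)=c(A_i\cap W)$. An instance has *unit costs* if $c\equiv1$.

A *mixed rule* has stages $1,\dots,m$ with positive shares $x_1,\dots,x_m$ summing to at most $1$. Stage $t$ adds projects while keeping the total cost within $(x_1+\dots+x_t)B$. It can therefore spend at least $x_tB$.

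**Definition 1** [Baychkov et al., 2026]. A set $W$ satisfies *$\alpha$-budget EJR+ up to any $k$ projects*, written $\mathrm{EJR}^+(\alpha,k)$, if for every group $S$ and every set $Q$ of $k$ projects outside $W$ that all of $S$ approve, some $i\in S$ has
$$u_i(W)+c(Q)>\alpha b|S|.$$

The property is preserved when $W$ grows, $\alpha$ decreases or $k$ increases. Our negative results exhibit a strong form of violation.

**Definition 2.** With unit costs, $W$ *falls $k$ short at $\alpha$* if there are a group $S$ and a set $T$ of $\lfloor\alpha b|S|\rfloor$ projects outside $W$, approved by all of $S$, such that $u_i(W)+k\le|T|$ for every $i\in S$.

Such a set violates $\mathrm{EJR}^+(\alpha,k)$, and even the weaker $\alpha$-budget EJR up to $k$ projects.

**Method of Equal Shares.** With budget $xB$, MES gives each voter $xb$ units of money. It repeatedly buys a project $p$ for which $\sum_{i\in N_p}\min\{b_i,\rho\,c(p)\}=c(p)$ holds with the smallest $\rho$. Here $b_i$ is the money that $i$ has left, and each supporter pays her term of the sum. The outcome satisfies $\mathrm{EJR}^+(x,1)$ [Brill and Peters, 2023].

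When MES follows a pre-selected set $P_0$, a *pre-allocation method* assigns payments $\pi_i$ for $P_0$. Voter $i$ then starts with $\max\{0,\lambda-\pi_i\}$, where $\lambda$ is chosen so that these amounts sum to the available budget. Let $B'$ be the limit on the total cost at this stage. Baychkov et al. [2026] define four methods.

- *Null* sets $\pi_i=0$.
- *Equal-Split* sets $\pi_i=\sum_{p\in A_i\cap P_0}c(p)/|N_p|$.
- *MES-Style* pays for $P_0$ as MES would from endowments of $B'/n$. It agrees with Equal-Split if no Equal-Split payment exceeds $B'/n$.
- *Value-Based* sets $\pi_i=\sum_{p\in A_i\cap P_0}c(p)/\max\{|N_p|,v^*\}$. Here $v^*$ is the largest $|N_p|$ among projects $p\notin P_0$ that fit into $B'$ together with all pre-selected projects having at least $|N_p|$ supporters, or $0$ if there is none.

**Proportional Approval Voting.** For unit costs and an integer budget $yB$, PAV selects a set $Z$ of $yB$ projects maximizing $\sum_iH(u_i(Z))$, where $H(z)=1+\frac12+\dots+\frac1z$. If there are fewer projects, it selects them all. Every unselected project $p$ satisfies
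$$\sum_{i\in N_p}\frac1{u_i(Z)+1}<\frac1{yb}.\tag{1}$$
The same holds for the polynomial-time local search version of PAV [Aziz et al., 2017, 2018; see Casey, 2026, Proposition 2].

## 3 Combining Proportionality Guarantees

For $x,y>0$, let $x\oplus y=x/(1-e^{-x/y})$. This is the unique $\alpha>x$ with
$$\int_0^1\frac{d\theta}{\alpha-x\theta}=\frac1y.\tag{2}$$
We have $\max\{x,\,y+x/2\}<x\oplus y<x+y$. By continuity, we set $0\oplus y=y$ and $x\oplus0=x$.

The following lemma says that a proportional first outcome leaves some members of every underserved group close to their entitlement.

**Lemma 1.** *Let $P_0$ satisfy $\mathrm{EJR}^+(x,k)$ and let $\alpha\le x\oplus y$. Let $Q$ be a set of $k$ projects outside $P_0$, approved by all members of a group $S$. If $g_i=\alpha b|S|-c(Q)-u_i(P_0)$ is positive for every $i\in S$, then*
$$\sum_{i\in S}\frac1{g_i}>\frac1{yb}.$$

*Proof.* Number the members $1,\dots,s$ by nondecreasing $u_i(P_0)$. Applying Definition 1 to the first $j$ members gives $u_j(P_0)+c(Q)>xbj$. Hence $g_j<b\,((x\oplus y)s-xj)$, and
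$$\sum_{j=1}^s\frac1{g_j}>\frac1b\cdot\frac1s\sum_{j=1}^s\frac1{(x\oplus y)-xj/s}\ge\frac1{yb}.$$
The last step uses (2), since a right Riemann sum of an increasing function is at least its integral. ∎

We can now prove our main positive result.

**Theorem 1.** *Let $x,y>0$, let $P_0$ satisfy $\mathrm{EJR}^+(x,k)$, and let $\alpha\le x\oplus y$. There is a set $Z\subseteq P\setminus P_0$ with $c(Z)\le yB$ such that $P_0\cup Z$ satisfies $\mathrm{EJR}^+(\alpha,k+1)$. For fixed $k$ and rational $\alpha$, it can be computed in polynomial time.*

*Proof.* Start with $Z=\emptyset$. A *claim* consists of a group $S$, a set $Q$ of $k$ projects and a further project $p$. All $k+1$ projects must lie outside $P_0\cup Z$ and be approved by all of $S$, and we require
$$u_i(P_0\cup Z)+c(p)\le\ell:=\alpha b|S|-c(Q)\qquad\text{for all }i\in S.$$
We call $\ell$ the *level* of the claim. While a claim exists, choose one of maximum level and add its project $p$ to $Z$. To find such a claim, it suffices to try each $Q$, $p$ and $s$ with the $s$ least satisfied common supporters. The procedure stops exactly when $\mathrm{EJR}^+(\alpha,k+1)$ holds.

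It remains to bound the cost. When $p$ is added, charge each $i\in S$ the amount
$$yb\cdot\frac{c(p)}{\ell-u_i(P_0)}.$$
The denominators are positive, so by Lemma 1 these charges cover $c(p)$.

Every claim was also a claim at all earlier steps, so the chosen levels never increase. Consider a voter $i$ who is charged, and let $\ell_i$ be the level of the last claim for which this happens. She approves every project for which she is charged. By the inequality defining that last claim, these projects cost at most $\ell_i-u_i(P_0)$ in total. Her charge per unit of cost never exceeds $yb/(\ell_i-u_i(P_0))$. She thus pays at most $yb$, and $c(Z)\le yB$. ∎

The share $x\oplus y$ cannot be improved, however the second set is chosen.

**Theorem 2.** *Let $x,y>0$ be rational with $x+y\le1$, let $\alpha>x\oplus y$, and let $k\ge1$. There is a unit-cost instance in which MES with budget $xB$ has a unique outcome $P_0$, this outcome costs $xB$, and $P_0\cup Z$ falls $k$ short at $\alpha$ for every $Z$ with $c(Z)\le yB$.*

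*Proof.* Fix $\gamma$ with $x\oplus y<\gamma<\alpha$. By (2), for large $L$ we have
$$\sum_{j=1}^L\frac y{\gamma L-xj}<1\qquad\text{and}\qquad\gamma L+x<\alpha L.$$
We can therefore choose positive integers $n_1,\dots,n_L$, with sum $n$, such that $j+1$ divides $n_j$ and $n_j/n\ge y/(\gamma L-xj)$. Let $b$ be a large integer for which $xb$ and $yb$ are integers, and put $B=bn$.

There are $n_j$ voters of *type* $j$, divided into parties of size $j+1$. Each such party has $(j+1)xb$ projects approved by exactly its members. A *transversal* is a group with one voter of each type. Each transversal has $B+\lceil\alpha bL\rceil$ projects approved by exactly its members.

MES serves the types in decreasing order. Indeed, suppose that all types above $j$ have run out of money. A party of type $j$ that has projects left can buy one at $\rho=1/(j+1)$. A project of a transversal or of a smaller party has at most $j$ supporters with money, and so needs $\rho\ge1/j$. Hence the parties of type $j$ buy all of their projects, which uses up their money. It follows that $P_0$ is the set of all party projects, and $c(P_0)=xB$.

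We may assume that $Z$ is disjoint from $P_0$. Each project of $Z$ then has exactly one supporter of each type. So some voter $i_j$ of type $j$ has $u_{i_j}(Z)\le ybn/n_j\le b(\gamma L-xj)$, and
$$u_{i_j}(P_0\cup Z)\le(j+1)xb+b(\gamma L-xj)=b(\gamma L+x).$$
For large $b$, this is at most $\lfloor\alpha bL\rfloor-k$. The transversal $\{i_1,\dots,i_L\}$ still has at least $\lfloor\alpha bL\rfloor$ unselected projects, so it witnesses the violation. ∎

The additional project in Theorem 1 is also needed, at least for $k=1$.

**Proposition 1.** *Let $x,y>0$ and $\alpha>\max\{x,y\}$. There are a unit-cost instance and a set $P_0$ of $\lfloor xB\rfloor$ projects satisfying $\mathrm{EJR}^+(x,1)$ such that no extension of cost at most $yB$ satisfies $\mathrm{EJR}^+(\alpha,1)$.*

*Proof.* Let $b=1/\alpha$ and give every voter one project that only she approves. Let $P_0$ consist of further projects approved only by voter $1$. Since $xb<1$, the set $P_0$ satisfies $\mathrm{EJR}^+(x,1)$. To satisfy $\mathrm{EJR}^+(\alpha,1)$, we must add the projects of all other voters. For large $n$, their cost $n-1$ exceeds $yB=yn/\alpha$. ∎

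## 4 Mixing MES and PAV

In this section, costs are unit and each stage share times $B$ is an integer. We call a stage *uncompensated* if it runs its rule on the instance obtained by deleting the earlier selections. For MES, this is the Null method.

The algorithm of Theorem 1 uses the value of $\alpha$ and the satisfaction of every voter with $P_0$. With unit costs, neither is needed.

**Theorem 3.** *Let $P_0$ satisfy $\mathrm{EJR}^+(x,k)$, and let $Z$ be chosen by uncompensated PAV, or its local search version, with budget $yB$. Then $P_0\cup Z$ satisfies $\mathrm{EJR}^+(x\oplus y,k+1)$.*

*Proof.* Suppose that a group $S$ and a set $Q\cup\{p\}$ of $k+1$ projects witness a violation. In the notation of Lemma 1, with $\alpha=x\oplus y$, every $i\in S$ has $u_i(Z)+1\le g_i$. Hence $\sum_{i\in S}1/(u_i(Z)+1)>1/(yb)$, contradicting (1). ∎

We next allow any number of stages. Let $X$ be the total share of the MES stages and $Y$ that of the PAV stages. Let $x^*$ be the largest share of an MES stage, or $0$ if there is none. Define
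$$\Delta=\max\{0,\,2x^*-X\},\qquad a=\frac{X-\Delta}2,\qquad\alpha^*=a+(\Delta\oplus Y).$$
Thus $\Delta$ is the amount by which the largest MES stage outweighs all other MES stages together.

**Theorem 4.** *Consider a mixed rule for unit costs with $m$ stages and rational shares, where each stage is uncompensated MES or uncompensated PAV.*

*(a) Its outcome satisfies $\mathrm{EJR}^+(\alpha^*,m)$.*

*(b) For every $\alpha>\alpha^*$ and $k\ge1$, there is an instance on which its outcome falls $k$ short at $\alpha$, however ties are broken.*

**Example 1.** The order of the stages does not affect $\alpha^*$. Dividing the whole budget equally gives the following values.

| Stages | $\alpha^*$ |
|---|---|
| MES only, in two or more stages | $1/2$ |
| MES, MES, PAV | $2/3$ |
| MES, PAV | $0.7909\ldots$ |
| MES, PAV, PAV | $0.8471\ldots$ |
| PAV only | $1$ |

Shares given to PAV add up. Shares given to MES count at exactly half their value, unless one MES stage outweighs the others. ⋄

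*Proof of (a).* Let $Z_t$ be the selection of stage $t$. Suppose that a group $S$ of size $s$ witnesses a violation, and put $w_{it}=(u_i(Z_t)+1)/(bs)$. All of $S$ approve some project that no stage selects, and $\sum_tw_{it}\le\alpha^*$ for every $i\in S$.

Choose $i\in S$ uniformly at random. For an MES stage $t$, the guarantee $\mathrm{EJR}^+(x_t,1)$ implies that the $j$-th smallest value of $w_{it}$ exceeds $x_tj/s$. If $i$ has rank $j$ in this order, draw $U_t$ uniformly from $[(j-1)/s,\,j/s]$. Then $U_t$ is uniform on $[0,1]$ and $w_{it}>x_tU_t$. Let $V=\sum x_tU_t$, summed over the MES stages.

If $Y=0$, then $\alpha^*=\max\{X/2,x^*\}$. But $V<\alpha^*$ always, so $X/2=\mathbb E[V]<\alpha^*$. Moreover, some $w_{it}$ exceeds $x^*$, so $x^*<\alpha^*$. This is a contradiction.

Now let $Y>0$, and let $\eta=\sum w_{it}$, summed over the PAV stages. For each of these stages, (1) gives $\mathbb E[1/w_{it}]<1/x_t$. By Cauchy–Schwarz, $Y^2/\eta\le\sum x_t^2/w_{it}$, and so $\mathbb E[1/\eta]<1/Y$. Since $V+\eta\le\alpha^*$, the convex function $\varphi(v)=1/(\alpha^*-v)$ satisfies
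$$\mathbb E[\varphi(V)]<1/Y.\tag{3}$$

If $\Delta=0$, Jensen's inequality gives $\mathbb E[\varphi(V)]\ge\varphi(X/2)=1/Y$, contradicting (3).

If $\Delta>0$, the largest MES stage has share $a+\Delta$, and the other MES shares sum to $a$. Let $U$ be the variable of the largest stage and put $V_0=a+\Delta U$. By (2), $\mathbb E[\varphi(V_0)]=1/Y$. By convexity,
$$\mathbb E[\varphi(V)]\ge\frac1Y+\mathbb E\big[\varphi'(V_0)(V-V_0)\big]=\frac1Y+\sum_tx_t\,\mathbb E\big[\varphi'(V_0)\,(U_t-(1-U))\big],$$
where the sum runs over the other MES stages. The factor $\varphi'(V_0)$ increases with $U$, and $U_t$ has the same distribution as $1-U$. By the rearrangement inequality, every term of the sum is nonnegative. This again contradicts (3). ∎

For two MES stages with shares $x$ and $y$, Theorem 4 gives $\max\{x,y\}$. Pre-allocation methods are designed to correct imbalances left by earlier stages, so one might expect them to do better. In the worst case they do not.

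**Theorem 5.** *Let $x,y>0$ be rational with $x+y\le1$, let $\alpha>\max\{x,y\}$, and let $k\ge1$. For each of Null, Equal-Split, MES-Style and Value-Based, there is a unit-cost instance on which MES with share $x$, followed by MES with that method and share $y$, falls $k$ short at $\alpha$.*

## 5 Extension to Additive Utilities and the Core

We now allow arbitrary costs and give each voter an additive utility function $\mu_i$, scaled so that $0\le\mu_i(p)\le1$. A group $S$ and a set $T\subseteq P$ *$\alpha$-block $W$ by more than $k$* if $c(T)\le\alpha b|S|$ and $\mu_i(T)>\mu_i(W)+k$ for all $i\in S$. Blocking *by at least $k$* is defined with a weak inequality. The *$\alpha$-budget core* consists of the sets that no pair $\alpha$-blocks by more than $0$.

The role of PAV is taken by the Max-Payment-Entropy rule. Skowron [2026, Lemma 2 and the proof of Theorem 1] shows that, given a budget $yB$, it returns a set $Z$ with $c(Z)\le yB$ for which there are nonnegative reserves $r_i$ and payments $f_i(p)$ such that

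1. $r_i+\sum_{p\in Z}f_i(p)=1$ for every voter $i$;
2. $f_i(p)\le r_i\mu_i(p)$ for every $i$ and every $p\in Z$;
3. $\sum_if_i(p)\le c(p)/(yb)$ for every $p\in Z$;
4. $\sum_ir_i\mu_i(p)<c(p)/(yb)$ for every project $p\notin Z$.

Voters who value no project can be omitted when the rule is run and then given $r_i=1$. For unit costs and approval utilities, these conditions define *core+*, which can be achieved in polynomial time [Becker et al., 2026].

**Theorem 6.** *Let $x,y>0$ and $k\ge0$, and let $Z$ satisfy conditions 1–4 in the instance with $P_0$ deleted. If $S$ and $T$ $(x\oplus y)$-block $P_0\cup Z$ by at least $k+2$, then some $S'\subseteq S$ and $T'\subseteq T$ $x$-block $P_0$ by more than $k$.*

In particular, if $P_0$ lies in the $x$-budget core, then no coalition with its $(x\oplus y)$-budget entitlement can give each member two more units of utility than $P_0\cup Z$ does. If all of $S$ approve all of $T$, the same is true of $S'$ and $T'$. The theorem therefore also transfers EJR guarantees for any additive satisfaction function.

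Theorem 2 shows that the share in Theorem 6 cannot be raised, since there $P_0$ satisfies $x$-budget EJR. It does not show that this share is optimal under the stronger assumption that $P_0$ lies in the core.

## 6 Conclusion

A proportionality guarantee for pre-selected projects has value for later rules, and for EJR+ with one more project of slack this value is given exactly by $x\oplus y$. With unit costs, realizing it requires no compensation between voters. What matters is the rule: PAV makes optimal use of an earlier guarantee, while MES with the existing pre-allocation methods can gain nothing from it. Our negative results concern the worst case and say nothing about typical elections.

Three questions remain open. We do not know the optimal share when the first outcome lies in the core. We do not know whether Theorem 1 can be achieved for general costs by a rule that ignores satisfaction from $P_0$. Finally, it would be interesting to know how far the slack of $m$ projects in Theorem 4 can be reduced.

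## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. 2017. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2).
- H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, P. Skowron. 2018. On the complexity of extended and proportional justified representation. *AAAI*.
- A. Baychkov, M. Brill, M. Utke. 2026. Mixed voting rules for participatory budgeting. arXiv:2606.23320.
- P. Becker, M. Greger, D. Peters. 2026. Existence of the core in approval-based committee elections. arXiv:2609.11912.
- M. Brill, J. Peters. 2023. Robust and verifiable proportionality axioms for multiwinner voting. *ACM-EC*.
- M. M. Casey. 2026. Two paths to Core+. arXiv:2612.06283.
- V. Do, M. Hervouin, J. Lang, P. Skowron. 2022. Online approval committee elections. *IJCAI*.
- C. Dong, F. Frank, J. Peters, W. Suksompong. 2025. Reconfiguring proportional committees. arXiv:2504.15157.
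- N. Duffield, C. Lund, M. Thorup. 2007. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM* 54(6).
- M. Lackner, P. Skowron. 2023. *Multi-Winner Voting with Approval Preferences*. Springer.
- D. Peters, G. Pierczyński, P. Skowron. 2021. Proportional participatory budgeting with additive utilities. *NeurIPS*.
- L. Sánchez-Fernández et al. 2017. Proportional justified representation. *AAAI*.
- P. Skowron. 2026. Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928.
- B. Wang, R. Wang. 2016. Joint mixability. *Mathematics of Operations Research* 41(3).

## A Omitted Proofs

### A.1 Proof of Theorem 4(b)

We construct a group of $L$ voters who are served through separate parties in every stage, so that none of their common projects is selected. Fix $\gamma$ with $\alpha^*<\gamma<\alpha$.

**Party sizes.** We first arrange that the MES stages favor different members of the group. Couplings of the following kind are standard in the theory of joint mixability [Wang and Wang, 2016].

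Choose unit vectors $v_t\in\mathbb R^3$ for the MES stages with $\|\sum x_tv_t\|=\Delta$. If $\Delta>0$, let all other vectors point opposite to that of the largest stage. If $\Delta=0$, use the fact that the shares are the side lengths of a possibly degenerate polygon. Let $\omega$ be uniform on the unit sphere. By Archimedes' theorem, each $U_t=(1+\langle\omega,v_t\rangle)/2$ is uniform on $[0,1]$, and $\sum x_tU_t$ is uniform on $[a,a+\Delta]$.

Take $L$ independent samples. Let $\sigma_t(j)\in\{1,\dots,L\}$ be the rank of sample $j$ in coordinate $t$, and put $e_j=\sum x_t\sigma_t(j)/L$, summed over the MES stages. By the Glivenko–Cantelli theorem, the normalized ranks approach the sampled values uniformly. Since $\gamma>a+\Delta$, almost surely
$$\frac YL\sum_{j=1}^L\frac1{\gamma-e_j}\longrightarrow Y\int_0^1\frac{d\theta}{\gamma-a-\Delta\theta}<1.$$
Fix $L$ and a sample for which all $e_j<\gamma$, the left-hand side is below $1$, and $\gamma L+1<\alpha L$.

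For an MES stage, let $g_{tj}=\sigma_t(j)+1$. For a PAV stage, let $g_{tj}=\lceil L(\gamma-e_j)/Y\rceil$, so that $\sum_j1/g_{tj}<1$. All these sizes are at least $2$. For every $j$, summing over all stages gives
$$\sum_tx_tg_{tj}\le\gamma L+X+Y\le\gamma L+1.\tag{4}$$

**The instance.** Let $h=2\sum_{t,j}g_{tj}$. Let $b$ be a large integer for which all $\beta_t=x_tb$ are integers, and put $B=bn$. The voters are $L$ *targets* and $m$ disjoint *pools* $K_1,\dots,K_m$ of $h$ voters each. The *party* $G_{tj}$ consists of target $j$ and $g_{tj}-1$ voters of $K_t$, with no pool voter in two parties. A project *of* a group is approved by exactly that group. There are

- $g_{tj}\beta_t$ projects of each party $G_{tj}$;
- $h(\beta_1+\dots+\beta_{t-1})$ projects of each pool $K_t$;
- $b$ private projects of each pool voter;
- $\lfloor\alpha bL\rfloor$ common projects of the group of all targets.

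For stage $t$, partition the voters into *cells*: the parties $G_{t1},\dots,G_{tL}$, the pools $K_r$ with $r>t$, and singletons. We claim that stage $t$ buys exactly $\beta_t|G|$ projects of each cell $G$. This costs exactly $x_tB$.

We argue by induction on $t$. At the start of stage $t$, each cell has enough projects left. The only other remaining projects are the common projects, those of later parties, and private projects of voters in larger cells.

**Case 1: stage $t$ is MES.** Each voter starts with $\beta_t$. A project with $q$ supporters who still have money needs $\rho\ge1/q$. The later pools are the largest groups, so they first spend all their money on their own projects. Afterwards, each later party has just one member with money.

The current parties have sizes $2,\dots,L+1$. While the largest one with money has size $q+1$, only $q$ targets have money. That party can buy at $\rho=1/(q+1)$, whereas every other project needs $\rho\ge1/q$. So the parties buy all their projects in decreasing order of size, which uses up their money. Finally, the singletons buy private projects.

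**Case 2: stage $t$ is PAV.** Let $G(i)$ be the cell of voter $i$, and put $z_i=\beta_t|G(i)|$. Give each remaining project $p$ the weight $\sum_{i\in N_p}1/|G(i)|$. Projects of cells have weight $1$, and all others have smaller weight:

- a common project has weight $\sum_j1/g_{tj}<1$;
- a project of a later party $G_{rj}$ has weight $1/g_{tj}+(g_{rj}-1)/h<1$;
- a private project of a voter in a larger cell has weight at most $\frac12$.

For any set $Z$ of $\beta_tn$ remaining projects, concavity gives
$$H(u_i(Z))-H(z_i)\le\frac{u_i(Z)-z_i}{z_i},$$
with strict inequality if $u_i(Z)>z_i$. The right-hand sides sum to the total weight of $Z$, divided by $\beta_t$, minus $n$. This is at most $0$. Hence the claimed sets are optimal. Moreover, every optimal set contains only projects of cells and gives no voter more than $z_i$, so it is one of the claimed sets.

This proves the claim. No common project is selected, and by (4) every target has satisfaction at most $b(\gamma L+1)$. For large $b$, this is at most $\lfloor\alpha bL\rfloor-k$. ∎

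### A.2 Proof of Theorem 5

Take the instance of Appendix A.1 for two MES stages with shares $x$ and $y$, for which $\alpha^*=\max\{x,y\}$. Every voter's Equal-Split payment for the first stage is $\beta_1$. So Null, Equal-Split and MES-Style all give equal budgets, and the proof above applies.

For Value-Based, let $n_0$ be the number of voters in that instance. Take $M^3$ disjoint copies of it, for a large integer $M$, and add a bloc of $M^2$ new voters with $M^2b$ projects of its own. Keep $b$ unchanged. The first stage runs as before in every copy, and the bloc buys $M^2\beta_1$ of its projects.

Once $M^2>h$, we have $v^*=M^2$. Bloc voters then have $\pi_i=\beta_1$, and all others have $\pi_i\le h\beta_1/M^2$. The level $\lambda$ satisfies $\lambda=\beta_2+\frac1n\sum_i\min\{\lambda,\pi_i\}$. Since $\beta_1,\beta_2\ge1$ and $M^2/n=1/(Mn_0+1)$,
$$\beta_2+\frac1{Mn_0+1}\le\lambda\le\beta_2+\frac{\beta_1}{Mn_0+1}+\frac{h\beta_1}{M^2}.$$
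For large $M$, every voter in a copy therefore starts the second stage with a budget in $[\beta_2,\beta_2+\delta]$, where $\delta<1/(L(L+1))$.

Each second-stage party can still buy all of its projects with equal payments, after which its members have at most $\delta$ each. While the largest party with projects left has size $q+1$, a common project needs
$$\rho\ge\frac{1-L\delta}q>\frac1{q+1}.$$
Once all parties are served, the targets have less than $1$ in total. So no common project is bought, and the targets have the same satisfaction as before. ∎

### A.3 Proof of Theorem 6

Let $\alpha=x\oplus y$ and $s=|S|$, and suppose that no suitable $S'$ and $T'$ exist. Put $T_0=T\cap P_0$ and $T_1=T\setminus P_0$. For $i\in S$, define
$$a_i=\mu_i(T_1),\qquad z_i=\mu_i(Z),\qquad w_i=\mu_i(P_0\setminus T)+k.$$
The blocking condition says that $a_i\ge w_i+z_i+2$. We derive three inequalities that cannot hold together.

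**The second stage.** Conditions 1 and 2 give $r_i\ge1/(z_i+1)$. They also give, for $i\in S$,
$$\sum_{p\in T_1\cap Z}f_i(p)+r_i\mu_i(T_1\setminus Z)\ge1-r_i-r_i\mu_i(Z\setminus T_1)+r_i\mu_i(T_1\setminus Z).$$
The right-hand side equals $1+r_i(a_i-z_i-1)$, which is at least $a_i/(z_i+1)$. Summing over $S$ and using conditions 3 and 4, we obtain
$$\sum_{i\in S}\frac{a_i}{z_i+1}\le\frac{c(T_1)}{yb}.\tag{5}$$

**The first stage.** Give each $p\in T_1$ an independent uniform arrival time $t_p\in(0,1)$. Let $R_\theta$ be the set of projects that have arrived by time $\theta$, and let $\tau_i$ be the first time at which $\mu_i(R_\theta)>w_i$.

Every voter in $S_\theta=\{i\in S:\tau_i\le\theta\}$ has $\mu_i(T_0\cup R_\theta)>\mu_i(P_0)+k$. By our assumption,
$$xb|S_\theta|\le c(T_0)+c(R_\theta),$$
and the inequality is strict whenever $S_\theta$ is nonempty. For $\theta>0$, this happens with positive probability.

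Let $\tau=\tau_i$ for an independent, uniformly random $i\in S$, and let $F$ be the distribution function of $\tau$. Taking expectations and using $c(T)\le\alpha bs$, we get
$$xbs\,F(\theta)<c(T_0)+\theta c(T_1)\le\alpha bs-(1-\theta)c(T_1)\qquad(0<\theta<1).$$
Equivalently,
$$\frac s{1-\theta}>\frac{c(T_1)}{b\,(\alpha-xF(\theta))}.$$
Since $\tau$ has no atoms, $F(\tau)$ is uniform on $[0,1]$. Substituting $\theta=\tau$ and applying (2) yields
$$\sum_{i\in S}\mathbb E\Big[\frac1{1-\tau_i}\Big]>\frac{c(T_1)}{yb}.\tag{6}$$

**Linking the stages.** We use the conditioning argument from priority sampling [Duffield et al., 2007]. Fix $i\in S$ and $p\in T_1$, and condition on all arrival times except $t_p$. Let $\tau'$ be defined like $\tau_i$, but with $p$ deleted. The event $t_p>\tau_i$ occurs exactly when $\tau'$ exists and $t_p>\tau'$, and in that case $\tau_i=\tau'$. If $\tau'$ exists, this event has conditional probability $1-\tau'$. Hence
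$$\mathbb E\Big[\frac{\mathbf 1\{t_p>\tau_i\}}{1-\tau_i}\Big]\le1.$$
Multiplying by $\mu_i(p)$ and summing over $p$ gives $\mathbb E[\mu_i(T_1\setminus R_{\tau_i})/(1-\tau_i)]\le a_i$.

Almost surely no two projects arrive together, so $\mu_i(R_{\tau_i})\le w_i+1$. Thus $\mu_i(T_1\setminus R_{\tau_i})\ge a_i-w_i-1\ge z_i+1$, and
$$\mathbb E\Big[\frac1{1-\tau_i}\Big]\le\frac{a_i}{z_i+1}.\tag{7}$$
Inequalities (5) and (7) together contradict (6). ∎
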